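# Multi-Agent Path Finding with Deadlines Is Hard Even When the Deadline Is Loose

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Multi-Agent Path Finding with Deadlines (MAPF-DL) when the deadline is too late to matter. Whether a given group of agents can succeed is then decidable in linear time. We first show that choosing a largest such group is nevertheless NP-hard, even on comb-shaped grids. We then solve this problem in time $2^k n^{O(1)}$ and in time $n^{O(\lambda)}$, where $n$ is the number of vertices, $k$ is the optimal number of unsuccessful agents, and about a $1/\lambda$ fraction of the vertices is initially free. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors. We also give polynomial-time approximation schemes. These results assume that unsuccessful agents are removed. If they move out of the way instead, the problem is solvable in polynomial time. If they wait at their start vertices, it is NP-hard to approximate within any factor below 2 on general graphs. Our algorithms apply to connected graphs with at least two more vertices than agents.

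## 1 Introduction

Robots in automated warehouses [Wurman et al., 2008] often work in narrow aisles. When the aisles are crowded, some combinations of requests cannot be served at all, and a planner has to decide which ones to give up.

Multi-Agent Path Finding (MAPF) asks for collision-free paths that take all agents to their goal vertices. Ma et al. [2018] introduced MAPF with Deadlines (MAPF-DL), which asks for the largest number of agents that can arrive by a common deadline. They proved it NP-hard with a deadline of three time steps. One of their optimal algorithms, Death-Based Search (DBS), tests whether groups of agents can succeed together and branches on every member of a group that cannot. They proposed studying how MAPF-DL differs combinatorially from MAPF. They also listed three ways to treat unsuccessful agents and noted that their hardness proof covers all three.

That proof shows that it is hard to decide whether *all* agents can meet the deadline. So do later results on makespan minimization for grids [Geft, 2023] and trees [Fioravantes et al., 2024; Geft, 2026]. These results leave open whether MAPF-DL becomes easy once time is plentiful, because solvability without a deadline is decidable efficiently [Kornhauser et al., 1984; Auletta et al., 1999; Yu and Rus, 2015]. We know of no earlier result on the complexity of finding a largest solvable group.

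We thus study MAPF-DL with a loose deadline, where every test made by DBS can be answered in linear time. We first prove lower bounds and then present algorithms. The three treatments of unsuccessful agents turn out to have three different complexities. The algorithms in the table assume a connected graph with at least two free vertices, and ETH denotes the Exponential Time Hypothesis.

| Unsuccessful agents | Lower bounds | Algorithms |
|---|---|---|
| move out of the way | none | optimal in polynomial time |
| are removed | on combs: NP-hard with additive error $n^{1-\varepsilon}$; under ETH, no time $2^{o(k)}n^{O(1)}$ or $f(\lambda)n^{o(\lambda)}$ | optimal in time $2^kn^{O(1)}$ or $n^{O(\lambda)}$; approximation schemes |
| wait at their start vertices | on general graphs: NP-hard to approximate within $2-\varepsilon$ | left open |

## 2 MAPF-DL with Loose Deadlines

In this section, we define the problem, describe which groups of agents can succeed together, and prove the lower bounds.

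### Problem Definition

An instance consists of a deadline $T_{end}$, a connected undirected graph $G=(V,E)$ with $n$ vertices, and $M\le n-2$ agents with pairwise different start vertices and pairwise different goal vertices. In one time step, every agent waits or traverses an edge. Two agents may neither share a vertex nor traverse an edge in opposite directions. An agent is *successful* iff it is on its goal vertex at time $T_{end}$. We maximize the number of successful agents. The *cost* is the number of unsuccessful agents.

Ma et al. [2018] mention the following conventions and adopt the first.

- **Removal:** Unsuccessful agents disappear at time zero.
- **Waiting:** Unsuccessful agents stay on their start vertices throughout.
- **Yielding:** Unsuccessful agents remain in the graph and may move.

A group of agents is *consistent* iff all of its members can succeed when the other agents are removed. Subgroups of consistent groups are consistent. We write $\lambda=\lceil n/(n-M)\rceil$.

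Yu and Rus [2015] decide solvability in this motion model in linear time and construct a plan with $O(n^3)$ steps whenever one exists. We call a deadline *loose* iff it is at least their bound. A loose deadline is equivalent to no deadline, and all deadlines below are loose.

### Barriers and Crews

Lemmas 1–3 recast the solvability theory of Kornhauser et al. [1984], Auletta et al. [1999], and Yu and Rus [2015]. The underlying ideas are theirs. We give proofs because we need this particular form.

A *configuration* places agents on different vertices. The unoccupied vertices are *holes*, and $h\ge2$ denotes their number. Every time step decomposes into *slides* of one agent into an adjacent hole and *rotations* of the contents of a cycle by one position. Both are reversible. Within a connected subgraph, slides can bring the agents onto any vertex set of the right size if we do not care who ends where: settle a leaf of a spanning tree, delete it, and repeat. We call this *rearranging* the subgraph.

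A *barrier* is a path $u_1,\dots,u_h$ such that no $u_i$ lies on a cycle, the inner vertices have degree two, and both ends have degree at least two. Deleting its edges leaves two components $R\cup\{u_1\}$ and $\bar R\cup\{u_h\}$, besides isolated vertices. The nonempty sets $R$ and $\bar R$, which exclude the barrier, are its *rooms*. Barriers depend on $h$, and there are $O(n)$ of them.

For $0\le i\le h$, the *ball* $R[i]=R\cup\{u_1,\dots,u_i\}$ consists of the vertices within distance $i$ of $R$. It is connected if $i\ge1$, and its complement is $\bar R[h-i]$.

In any configuration, $R[0]$ holds at most $|R|$ agents and $R[h]$ holds at least $|R|$ agents. Some ball $R[i]$ therefore holds exactly $|R|$ agents. They form the *crew* of $R$, and all other agents form the crew of $\bar R$. By rearranging this ball, we can move the crew into $R$ without moving anyone else.

**Lemma 1.** *Crews never change.*

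*Proof.* Every cycle lies inside $R$ or $\bar R$, so rotations preserve their crews. Let $R[i]$ hold exactly the crew of $R$ and thus $i$ holes. If an agent slides out of $R[i]$, then there is a hole outside it, so $i<h$ and the agent slides onto $u_{i+1}$. The ball $R[i+1]$ then holds the same $|R|$ agents before and after the slide. A slide into $R[i]$ is a slide out of $\bar R[h-i]$. ∎

In particular, if $R\subseteq R'$ are rooms, then the crew of $R$ is contained in that of $R'$, since it can be moved into $R$.

Two agents are *separated* iff they belong to different crews of some barrier. They are *swappable* iff the configuration that exchanges them and fixes everyone else is reachable. Swappability is transitive and is the same in all mutually reachable configurations.

**Lemma 2.** *If $G$ is not a cycle, then agents that are not separated are swappable.*

*Proof.* We use two maneuvers for adjacent agents $a$ and $b$.

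(A) They are swappable if their edge lies on a cycle. A shortest such cycle $Z$ is chordless and thus misses a vertex. We first empty some $p\notin Z$ that is adjacent to some $z\in Z$. To do so, we rearrange a component of $G-Z$ or, if all holes are on $Z$, rotate a hole to $z$ and slide the agent on $p$ into it. We then rotate $a$ to $z$, slide $a$ to $p$, and slide $b$ to $z$. Finally, we rotate the hole left by $b$ to $z$, slide $a$ into it, and rotate back.

(B) They are swappable if two neighbors of the vertex of $a$ are holes. We park $a$ on one and $b$ on the other and bring them back in the order $a,b$.

Assume that $a$ and $b$ are adjacent and not swappable. We show that they are separated. By (A), whenever they are adjacent, their edge is a bridge and splits $G$ into a side of $a$ and a side of $b$. If the side of one agent has a hole, that agent can *lead*: we bring a hole next to it, it steps into the hole, and the other agent follows. This decreases the number of holes on the side of the leader.

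Let $b$ lead until its side has no holes, and call the vertex of $a$ now $u_1$. For $i=1,\dots,h$, assume inductively that $a$ is on $u_i$ with $h-i+1$ holes on its side.

- The vertex $u_i$ lies on no cycle. Otherwise, take a shortest cycle $Z$ through $u_i$ and bring a hole to a neighbor $p$ of $u_i$. Rotate $Z$ by one position, taking $p$ to $u_i$ if $p\in Z$. If an agent arrives on $u_i$, slide it to $p$. Now $b$ steps onto $u_i$, and (A) applies.
- By (B), all $h-i+1$ holes lie in one component of $G-u_i$. Let $u_{i+1}$ be the neighbor of $u_i$ in it. If $i\le h-1$, this component has at least two vertices, so $u_{i+1}$ has degree at least two.
- If $i\le h-2$, this degree is exactly two. Otherwise, we could empty $u_{i+1}$ and two of its other neighbors, let $a$ lead, and apply (B).

We let $a$ lead to $u_{i+1}$, which completes the induction step. Thus, $u_1,\dots,u_h$ is a barrier. Agent $b$ stood in one of its rooms when $a$ was on $u_1$, and $a$ ends in the other room. They are separated by Lemma 1.

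Now let $a$ and $b$ be any agents that are not separated. Among all reachable configurations and simple paths from $a$ to $b$, choose a pair with the fewest agents on the path. Suppose that a ball $R[i]$ holds exactly a crew containing $a$ and $b$ but misses an agent on the path. A simple path can leave $R[i]$ and return only if $i=0$, and then $u_1$ is its only vertex outside $R$. All holes lie in the connected set $V\setminus R$, which we can rearrange to empty $u_1$. This contradicts our choice.

Hence, no two agents on the path are separated. Consecutive ones can be made adjacent and are therefore swappable. Transitivity completes the proof. ∎

**Lemma 3.** *If $G$ is not a cycle, two configurations of the same agents are mutually reachable iff every room has the same crew in both.*

*Proof.* Necessity is Lemma 1. For sufficiency, rearrange the first configuration so that it occupies the same vertices as the second. The two agents that these configurations place on any one vertex belong to the same crews. The configurations thus differ by a permutation within classes of unseparated agents, which Lemma 2 realizes by swaps. ∎

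### Intractability

We begin with removal. A *comb* consists of a path of $2\ell+1$ vertices, with an *aisle* of $L$ further vertices attached to each even-numbered vertex. It is a tree of maximum degree three and a 4-neighbor grid with blocked cells. Its aisles act as stacks, as in the reductions of Geft [2026] for time-optimal MAPF.

We reduce from an intermediate problem. A *threshold system* has $\ell\ge2$ variables $z_u\in\{1,\dots,N_u\}$, a multiset of $m$ *tests*, and a target $\tau\in\{0,\dots,m\}$. A test $(u,p,v,q)$ has $u\ne v$, $1\le p\le N_u$, and $1\le q\le N_v$. It is satisfied iff $z_u\le p$ and $z_v\ge q$. The system is *feasible* iff some assignment satisfies at least $\tau$ tests.

Fix an integer $\Delta\ge1$. We create a *team* of $\Delta$ agents for each value $(u,i)$ and for each test. We set

$$\Lambda=\Delta\Big(\sum_uN_u+m\Big),\qquad k_0=\Delta\Big(\sum_u(N_u-1)+m-\tau\Big),$$

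$$h_0=(2\ell-1)\Lambda,\qquad L=h_0+k_0+\Delta-1.$$

The comb has one aisle for each variable. The *core* of an aisle consists of its $2\Lambda$ deepest vertices. We place the teams consecutively in the core of aisle $u$, beginning at its dead end.

- **Start vertices:** value $(u,1)$, all tests $(u,1,\cdot,\cdot)$, value $(u,2)$, all tests $(u,2,\cdot,\cdot)$, and so on.
- **Goal vertices:** value $(u,N_u)$, all tests $(\cdot,\cdot,u,N_u)$, value $(u,N_u-1)$, all tests $(\cdot,\cdot,u,N_u-1)$, and so on.

Each team has the same internal order in both placements. Every vertex outside the cores is both the start and the goal vertex of an *idle* agent. Thus, $n-M=h_0\ge6$. Since $L\le2\ell\Lambda$, we have $n\le3\ell^2\Lambda$ and $\lambda\le3\ell$. Removing all teams gives a solution of cost $\Lambda$.

**Lemma 4.** *The optimal cost under removal is at most $k_0$ if the system is feasible and at least $k_0+\Delta$ otherwise.*

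*Proof.* For $h\ge4$, the inner vertices of a barrier lie in one aisle. The barriers thus correspond to the rooms formed by the $r$ deepest vertices of an aisle, for $1\le r\le L+1-h$.

Let $z$ satisfy at least $\tau$ tests. Keep the idle agents, the teams of the values $(u,z_u)$, and the teams of exactly $\tau$ satisfied tests. This removes $k_0$ agents, so $L+1-h=\Delta$. In aisle $u$, the team of $(u,z_u)$ is the deepest remaining team in both placements. Every room therefore has the same crew at the start and at the goal, and the group is consistent by Lemma 3.

Conversely, assume that some solution has cost at most $k_0+\Delta-1$. Remove further agents until equality holds. Then $h=L$, and the dead end of each aisle $u$ is a room. By Lemma 1, one agent is the deepest remaining agent of the aisle and its attachment vertex in both placements. It is not a test agent, since test agents change aisles.

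If it belongs to value $(u,i)$, set $z_u=i$. If it is idle, then all teams that start or end in aisle $u$ have been removed, and we set $z_u$ arbitrarily. The team of any other value, and the team of any violated test, starts or ends deeper than the team of some chosen value. All these teams have thus been removed entirely. If $z$ satisfies $\sigma$ tests, then

$$\Delta\Big(\sum_u(N_u-1)+m-\sigma\Big)\le k_0+\Delta-1,$$

which gives $\sigma\ge\tau$. ∎

We use two known results. First, MAX-CUT on multigraphs with $s$ vertices and edges in total is NP-hard and, under ETH, has no $2^{o(s)}$-time algorithm. This follows from the linear-size reductions of Papadimitriou and Yannakakis [1991] and the sparsification lemma of Impagliazzo et al. [2001]. Second, under ETH, no algorithm detects a clique of size $\kappa$ in an $N$-vertex graph in time $f(\kappa)N^{o(\kappa)}$ for a computable $f$ [Chen et al., 2006].

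**Theorem 1.** *Consider MAPF-DL with removal and a loose deadline on combs, and let $k$ be the optimal cost.*

1. *For every fixed $\varepsilon>0$, it is NP-hard to find a solution of cost at most $k+n^{1-\varepsilon}$.*
2. *Under ETH, no optimal algorithm runs in time $2^{o(k)}n^{O(1)}$.*
3. *Under ETH, no optimal algorithm runs in time $f(\lambda)n^{o(\lambda)}$ for a computable $f$.*

*Proof.* Given a MAX-CUT instance, create a variable $z_u\in\{1,2\}$ for each vertex and the tests $(u,1,v,2)$ and $(v,1,u,2)$ for each edge $uv$. The number of satisfied tests is the size of the cut. Since $n=O(\Delta s^3)$, a polynomially large $\Delta$ gives $n^{1-\varepsilon}<\Delta$, which proves (1). With $\Delta=1$, we have $k\le\Lambda=O(s)$, which proves (2).

For (3), let $A$ be the adjacency matrix of a graph on $\{1,\dots,N\}$. Take variables $z_1,\dots,z_\kappa\in\{1,\dots,N\}$ and $z_0\in\{1,\dots,\kappa N\}$, and let

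$$\Phi(z)=\sum_{1\le u<v\le\kappa}A(z_u,z_v)-(z_0+z_1+\dots+z_\kappa-\kappa N-1)^2 .$$

We can always choose $z_0$ so that the square vanishes. Hence, $\Phi$ reaches $\binom\kappa2$ iff there is a clique of size $\kappa$.

We express $\Phi$ by tests. It is a sum of one-variable terms and two-variable terms $F(z_u,z_v)$, where $F(a,b)$ is either $A(a,b)-2ab$ or $-2ab$. For $1\le p<N_u$ and $1<q\le N_v$, let

$$w(p,q)=F(p,q)-F(p+1,q)-F(p,q-1)+F(p+1,q-1).$$

The term $-2ab$ contributes 2 and $A$ contributes between $-2$ and 2, so $0\le w(p,q)\le4$. We create $w(p,q)$ copies of test $(u,p,v,q)$. By telescoping, the number of these tests satisfied by $(z_u,z_v)=(a,b)$ is

$$F(a,b)-F(N_u,b)-F(a,1)+F(N_u,1).$$

What remains of $\Phi$ is a sum of polynomially bounded integer functions of single variables. Up to a constant, each is a nonnegative integer combination of conditions $z_u\le p$ and $z_u\ge q$. Each such condition is a test whose other half always holds.

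We obtain polynomially many tests, of which $\Phi(z)$ plus a known constant are satisfied. We set $\tau$ to $\binom\kappa2$ plus this constant, rejecting outright if $\tau>m$. Lemma 4 with $\Delta=1$ yields an instance of polynomial size with $\lambda\le3(\kappa+1)$. ∎

For waiting, we use the following result of Dinur et al. [2005]. For every fixed $\delta>0$, given a hypergraph with positive vertex weights that sum to one, it is NP-hard to distinguish whether some vertex cover has weight at most $\delta$ or all vertex covers have weight at least $1-\delta$.

**Theorem 2.** *For MAPF-DL with waiting and a loose deadline on general graphs, it is NP-hard to approximate the number of successful agents within $2-\varepsilon$ for any fixed $\varepsilon>0$, or the cost within any constant factor.*

*Proof.* Let the hypergraph have $N$ vertices with weights $\omega_v$ and $m$ hyperedges. Set $h=2N+2$ and $B=\lceil(m+N(h+1))/\delta\rceil$. We build the following instance around an empty *hub* vertex, which has one empty *spare* leaf.

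- Each hypergraph vertex $v$ gets a path with positions $1,\dots,h+2+\lceil\omega_vB\rceil$. Position 1 is its *gate* and is adjacent to the hub.
- The *upper convoy* of $v$ starts on positions $1,\dots,h$. Its leader starts on $h$ and has goal $h+2$. Every other member has the next larger position as its goal.
- The *lower convoy* of $v$ starts on all positions from $h+3$ on. Its leader starts on $h+3$ and has goal $h+1$. Every other member has the next smaller position as its goal.
- Each hyperedge gets a vertex adjacent to the gates of its elements, and the hub gets $B$ further leaves. We order these $m+B$ vertices cyclically. Each holds a *ring agent* whose goal is the next one.

There are exactly $h$ holes. Positions $3,\dots,h+2$ of each path form a barrier, and the lower convoy is one of its crews. By Lemma 1, the upper leader can never be on $h+2$ while the lower leader is on $h+1$. At most one of the two leaders thus succeeds.

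Under waiting, if a successful agent ends on the start vertex of another agent, then that agent is successful as well. Hence, a convoy member succeeds only if its leader does, and the ring agents succeed either all together or not at all.

Assume that some cover has weight at most $\delta$. Advance the upper convoys of its elements, which empties their gates, and the lower convoys of all other vertices. Park one ring agent on the spare leaf. Move the others to their goals one by one through the hub and the empty gates, and move the parked agent last. At least $(2-\delta)B$ agents succeed, and at most $\delta B+N(h+1)\le2\delta B$ do not.

Assume instead that all covers have weight at least $1-\delta$. If the ring agents succeed, then the agent of each hyperedge leaves through a gate, whose own agent must move and thus succeed. The vertices with successful upper leaders therefore form a cover, and their lower convoys fail. So either the ring agents fail or lower convoys of total weight at least $1-\delta$ fail. In both cases, at most $(1+2\delta)B$ agents succeed and at least $(1-\delta)B$ do not. Choosing $\delta$ small proves both claims. ∎

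## 3 Barrier-Based MAPF-DL Algorithms

In this section, we show how tight Theorem 1 is and solve the yielding case. Our algorithms select the successful agents and the final configuration. The planner of Yu and Rus [2015] then supplies the paths.

If $G$ is a cycle, two configurations are mutually reachable iff they have the same cyclic order. We try each agent as a successful agent number 0 and number the others clockwise. Removal then asks for a longest common subsequence of the start and goal orders. Yielding asks for a longest nondecreasing subsequence of those numbers $p_j-j$ that lie in $[0,n-M]$, where $p_j$ is the clockwise distance from goal 0 to goal $j$. Both take polynomial time, so we assume from now on that $G$ is not a cycle.

**Lemma 5.** *Any two rooms $R$ and $R'$ satisfy $R\subseteq R'$, $R\subseteq\bar R'$, $R'\subsetneq R$, or $\bar R'\subsetneq R$. In particular, a smallest room lies in one room of every barrier.*

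*Proof.* Let $u_1$ be the only neighbor of $R$, and let $P$ be the barrier of $R'$. If $P$ avoids $R$, then $R[1]$ stays connected when the edges of $P$ are deleted, so $R\subseteq R'$ or $R\subseteq\bar R'$. Otherwise, either both ends of $P$ lie in $R$, or one end does and $u_1$ is another vertex of $P$. In both cases, one of the connected sets $R'[1]$ and $\bar R'[1]$ meets $R$ and avoids $u_1$. It is thus contained in $R$. ∎

### 3.1 Room-Based Search

Room-Based Search (RBS) solves the removal case. It tries the costs $k=0,1,\dots$ in turn, which fixes $h=n-M+k$. Algorithm 1 decides whether a set $\mathcal A$ of agents contains a consistent group of $|V(G)|-h$ agents. The *budget* of a call is the number of agents that it has to remove.

RBS picks a smallest room $R$ [Line 2] and sorts the agents that start in $R[h]$ by the distance of their start vertices from $R$. For $p\ge0$, let $S_p$ consist of the first $|R|+p$ of them, if there are that many. Then $S_p$ is the set of agents that start in some ball of $R$. We define $D_q$ in the same way for the goal vertices. A pair $(p,q)$ is *admissible* iff $|S_p\cap D_q|\ge|R|$. RBS branches on the coordinatewise minimal admissible pairs [Line 3]. In each branch, $|R|$ agents of $S_p\cap D_q$ become the crew of $R$, and the rest of $S_p\cup D_q$ is removed [Line 4].

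**Algorithm 1:** RBS($G,\mathcal A$)

1. **If** $G$ has no barrier, **return** true.
2. Let $R$ be a smallest room of $G$.
3. **For each** minimal admissible $(p,q)$ with $p+q\le|\mathcal A|-|V(G)|+h$:
4. &emsp;**If** RBS($G-R,\ \mathcal A\setminus(S_p\cup D_q)$), **return** true.
5. **Return** false.

#### Theoretical Analysis

We first bound the size of the search tree and then show that RBS is correct.

**Lemma 6.** *A minimal admissible pair $(p,q)$ decreases the budget by exactly $p+q$. With initial budget $k$, RBS makes at most $2^kn$ calls.*

*Proof.* If $p>0$, minimality gives $|S_p\cap D_q|=|R|$. If $p=0$, the same holds since $|S_0|=|R|$. The branch thus deletes $|R|+p+q$ agents and $|R|$ vertices.

The minimal pairs form an antichain, so we can use the counting argument of Lubell [1966]. A walk from $(0,0)$ that repeatedly increments a uniformly random coordinate visits at most one minimal pair. It visits $(p,q)$ with probability at least $2^{-p-q}$, so $\sum2^{-p-q}\le1$. The sum of $2^{\text{budget}}$ over the calls at any one depth is therefore at most $2^k$. Budgets are nonnegative due to Line 3, and there are at most $n$ depths. ∎

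**Lemma 7.** *A call with nonnegative budget returns true iff $\mathcal A$ contains a consistent group of $|V(G)|-h$ agents.*

*Proof (by induction).* Line 1 is correct by Lemma 3. The induction assumption applies to $G-R$, which is connected and has a leaf.

Let $\gamma$ be a consistent group of the required size. By Lemma 1, $R$ has the same crew $K$ at the start and at the goal. The balls that hold exactly $K$ in these two configurations define an admissible pair $(p,q)$ such that $\gamma\setminus K$ avoids $S_p\cup D_q$. This remains true for a minimal admissible pair below it. The agents of $\gamma\setminus K$ never enter $R$ by Lemma 1, so they are consistent in $G-R$. This branch therefore has nonnegative budget and returns true.

Conversely, let the branch for $(p,q)$ find a group $\gamma'$. Choose $K\subseteq S_p\cap D_q$ with $|K|=|R|$. Then $K$ is the crew of $R$ in both the start and the goal configuration of $\gamma'\cup K$. From the start configuration, move $K$ into $R$ and execute the plan of $\gamma'$. From the goal configuration, move $K$ into $R$. The two results differ by a permutation inside $R$. They have the same crews by Lemma 5 and are mutually reachable by Lemma 3. ∎

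**Theorem 3.** *RBS solves MAPF-DL with removal and a loose deadline optimally in time $2^kn^{O(1)}$ on connected graphs with $M\le n-2$, where $k$ is the optimal cost.*

*Proof.* By Lemma 7, the first cost for which RBS returns true is optimal, and the proof of the lemma constructs the group. Lemma 6 bounds the running time. ∎

### 3.2 Dynamic Programming on the Room Tree

Fix $h$ and a smallest room $R_0$. For each barrier, call the room that does not contain $R_0$ *outer*. By Lemma 5, two outer rooms are either nested or satisfy $R\subseteq\bar R'$, in which case their distance is at least $h+1$. The outer rooms thus form a *room tree* under inclusion once we add the root $V$, whose only ball is $V[h]=V$. If there are no barriers, the tree consists of the root.

The *quota* of an outer room $R$ is $n_R=|R|-\sum_C|C|$, where $C$ ranges over its children. The quota of the root is $n_V=n-h-\sum_C|C|$. A *layout* selects one ball for each node such that the balls of the children of a node are disjoint subsets of its own ball. The *zone* of a node is its ball minus the balls of its children. A configuration *fits* a layout iff each zone holds exactly its quota of agents.

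The dynamic program looks for a start layout and a goal layout together. It processes the triples $(R,i,j)$ of a node and two radii from the leaves upward. A *choice* for a triple assigns a pair $(i_C,j_C)$ to each child $C$. This pair *covers* the agents that start in $C[i_C]$ or have their goal in $C[j_C]$. The choice is *good* iff

- the balls $C[i_C]$ are disjoint subsets of $R[i]$,
- the balls $C[j_C]$ are disjoint subsets of $R[j]$, and
- at least $n_R$ uncovered agents start in $R[i]$ and have their goal in $R[j]$.

The program *accepts* the pair $(i,j)$ for $R$ iff it finds a good choice that consists of accepted pairs.

#### Theoretical Analysis

**Lemma 8.** *Two configurations are mutually reachable iff they fit layouts in which corresponding zones hold the same agents.*

*Proof.* If a configuration fits a layout, the ball of each outer room $R$ holds $|R|$ agents and thus exactly its crew. The contents of the zones and the crews therefore determine each other. By Lemma 3, it remains to show that every configuration fits some layout.

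Select for each outer room the smallest ball that holds exactly its crew. We claim that, if $R[i]$ is selected, $R\subseteq R'$ for a room $R'$, and $R'[j]$ holds exactly the crew of $R'$, then $R[i]\subseteq R'[j]$. This is clear for $i=0$. Otherwise, $R$ has a hole, so $j\ge1$ and $R'[j]$ is connected. It contains $R$. It also contains $u_i$, which holds a member of the crew of $R$ and thus of $R'$. Hence, it contains $R[i]$.

The claim shows that the balls are nested. Applying it with $R'=\bar C$ to a sibling of $C$ shows that siblings have disjoint balls. ∎

**Lemma 9.** *If a node $R$ has at least three children, then any two different children $C$ and $C'$ satisfy $C[h-1]\cap C'[h]=\emptyset$ and $C[h-1]\subseteq R$.*

*Proof.* The connected set $\bar C[1]$ contains a path from $C'$ to a third child. This path traverses the whole barrier of $C'$, so $C'[h]\subseteq\bar C[1]=V\setminus C[h-1]$. Likewise, if $R\ne V$, the connected set $R[1]$ contains $C[h]$ and thus all neighbors of $C[h-1]$. The only vertex of $R[1]\setminus R$ has a neighbor outside $R[1]$, so it is not in $C[h-1]$. ∎

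**Theorem 4.** *Consider MAPF-DL with removal and a loose deadline on connected graphs with $M\le n-2$, and let $0<\varepsilon<1$.*

1. *An optimal solution can be found in time $n^{O(\lambda)}$.*
2. *A solution with at least $1-\varepsilon$ times the optimal number of successful agents can be found in time $n^{O(1/\varepsilon)}$.*
3. *A solution with at most $1+\varepsilon$ times the optimal cost can be found in time $n^{O(1/\varepsilon)}$.*

*Proof.* If the root is accepted, the choices yield two layouts and, for each node $R$, a set of $n_R$ agents that start and end in its zones. These $n-h$ agents are consistent by Lemma 8. Conversely, the layouts of a consistent group of $n-h$ agents yield good choices at all nodes. Trying all choices thus decides whether such a group exists. Since $|C[h-1]|\ge h$, Lemma 9 shows that a node has at most $\max\{2,n/h\}$ children. The test therefore takes time $n^{O(n/h)}$.

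For (1), we try all $h\ge n-M$. For (2), we try only the group sizes up to $\min\{M,\lceil(1-\varepsilon)n\rceil\}$, for which $h\ge\varepsilon n/2$. The largest group found is optimal or has at least $(1-\varepsilon)n$ members.

For (3), we try $k=0,1,\dots$ and set $\Delta=\lfloor\varepsilon k\rfloor$. It suffices to find a solution of cost at most $k+\Delta$ whenever there is a consistent group $\gamma$ of $M-k$ agents. If $\Delta=0$, we use RBS. If $k+\Delta\ge M$, we remove all agents. Otherwise, we run the dynamic program with $h=n-M+k+\Delta$ but try fewer choices.

Call a pair $(i_C,j_C)$ *light* iff $i_C,j_C<h$, the ball $C[i_C]$ contains at most $|C|+\Delta$ start vertices, and $C[j_C]$ contains at most $|C|+\Delta$ goal vertices. Call an agent *doomed* iff a light pair of some outer room $C$ covers it but its start and goal vertices do not both lie in $C[h]$.

No agent of $\gamma$ is doomed. Indeed, $\gamma$ leaves $h-\Delta$ holes, and $C[\Delta]$ is a room for this number of holes. An agent of $\gamma$ that is covered by a light pair is among the $|C|+\Delta$ agents of $\gamma$ nearest to $C$, at the start or at the goal. It thus belongs to the crew of $C[\Delta]$, which never leaves $C[h]$.

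Let $b=4+2k/\Delta=O(1/\varepsilon)$. At a node with at most $b$ children, we try all choices. For any other triple $(R,i,j)$, we try all sets of at most $b$ children together with all accepted pairs for them. The *candidates* are the agents that start in $R[i]$, have their goal in $R[j]$, are not doomed, and are not covered by these pairs. For each remaining child, we take an accepted light pair that covers the fewest candidates, abandoning the attempt if there is none. This takes time $n^{O(1/\varepsilon)}$.

By Lemma 9, light pairs never violate the first two conditions of a good choice. Also, no candidate is covered by light pairs of two children $C$ and $C'$, since its start or goal vertex would lie in $C[h-1]\cap C'[h]$. Our separate selections therefore maximize the number of uncovered candidates.

Take the layouts of a subgroup $\gamma'\subseteq\gamma$ of $M-k-\Delta$ agents. We show by induction from the leaves that all of their pairs are accepted. At most $b$ children of a node have pairs that are not light. To see this, note that in each layout at most one child has radius $h$, because its ball contains all holes. Every other such child has a ball with more than $\Delta$ start vertices, or more than $\Delta$ goal vertices, of the $k+\Delta$ removed agents, and the balls within one layout are disjoint.

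When we try exactly these children with their pairs, the light pairs of $\gamma'$ would leave at least $n_R$ candidates uncovered, namely its agents in the zones of $R$. Our selections do no worse, so the choice is good. Hence, the root is accepted. ∎

### 3.3 Yielding Agents

Under yielding, no agent disappears, so $h=n-M$ and all crews are known in advance. Only the goal layout has to be chosen.

#### Theoretical Analysis

**Theorem 5.** *MAPF-DL with yielding and a loose deadline can be solved optimally in polynomial time on connected graphs with $M\le n-2$.*

*Proof.* Let $\mathcal A_R$ be the set of $n_R$ agents in the zone of $R$ in a layout that the start configuration fits. By Lemma 8, the reachable configurations are those that place each $\mathcal A_R$ in the zone of $R$ for some layout.

If a layout has radii $y_R$, with $y_V=h$, then the zone of $R$ has $n_R+y_R-\sum_Cy_C$ vertices. All agents can thus be placed iff

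$$y_R\ge\sum_{C\text{ child of }R}y_C\quad\text{for every node }R.\tag{$*$}$$

Conversely, nonnegative integer radii that satisfy $(*)$ form a layout. The balls are nested since $y_C\le y_R$. Sibling balls are disjoint since their radii sum to at most $h$ and their rooms have distance at least $h+1$.

For a fixed layout, we can simultaneously make successful exactly those agents of each $\mathcal A_R$ whose goal vertices lie in the zone of $R$. Their total number is $|\mathcal A_V|+\sum_{R\ne V}w_R(y_R)$. Here, $w_R(i)$ is the number of goal vertices of $\mathcal A_R$ in $R[i]$ minus the number of goal vertices of $\mathcal A_P$ in $R[i]$, where $P$ is the parent of $R$.

We maximize this sum subject to $(*)$ from the leaves upward. For each node and radius, we distribute the radius among the children by the standard knapsack recurrence with capacity at most $h$. This takes polynomial time. ∎

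## 4 Conclusions and Future Work

We showed that MAPF-DL with removal remains NP-hard when the deadline is loose and consistency is decidable in linear time. Faster consistency tests and better merging rules therefore cannot make DBS subexponential in the number of unsuccessful agents unless ETH fails. For loose deadlines, RBS matches this bound up to the constant in the exponent. Our hard instances are crowded, and Theorem 4 shows that they have to be. We also showed that yielding, removal, and waiting have different approximability unless P = NP.

The following questions remain open: (1) whether the base 2 in Theorem 3 can be lowered; (2) whether waiting admits a 2-approximation, and how hard it is on grids; and (3) whether the cost computed by RBS, which is a lower bound for every deadline, is a useful heuristic for DBS in practice.

## References

[Auletta et al., 1999] V. Auletta, A. Monti, M. Parente, and P. Persiano. A linear-time algorithm for the feasibility of pebble motion on trees. *Algorithmica*, 23(3), 1999.

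[Chen et al., 2006] J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8), 2006.

[Dinur et al., 2005] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5), 2005.

[Fioravantes et al., 2024] F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos, and M. Opler. Exact algorithms and lowerbounds for multiagent path finding: Power of treelike topology. In *AAAI*, 2024.

[Geft, 2023] T. Geft. Fine-grained complexity analysis of multi-agent path finding on 2D grids. arXiv:2305.16303, 2023.

[Geft, 2026] T. Geft. Hardness of multi-agent path finding on trees: A unified approach. arXiv:2606.06686, 2026.

[Impagliazzo et al., 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

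[Kornhauser et al., 1984] D. Kornhauser, G. Miller, and P. Spirakis. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. In *FOCS*, 1984.

[Lubell, 1966] D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1(2), 1966.

[Ma et al., 2018] H. Ma, G. Wagner, A. Felner, J. Li, T. K. S. Kumar, and S. Koenig. Multi-agent path finding with deadlines. In *IJCAI*, 2018.

[Papadimitriou and Yannakakis, 1991] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3), 1991.

[Wurman et al., 2008] P. Wurman, R. D'Andrea, and M. Mountz. Coordinating hundreds of cooperative, autonomous vehicles in warehouses. *AI Magazine*, 29(1), 2008.

[Yu and Rus, 2015] J. Yu and D. Rus. Pebble motion on graphs with rotations: Efficient feasibility tests and planning algorithms. In *Algorithmic Foundations of Robotics XI*, 2015.
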